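# Budget-Free Behavior Discovery via Optimal Adaptation to the Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that searches for behaviors of a generative model decides from the data how many hypotheses to test. Madras et al. (2026) bound the false discovery rate (FDR) of their algorithm DISCO by $\alpha E_A+\bar K P_H$. This bound is linear in the largest possible number of hypotheses $\bar K$, and it requires hiding model outputs from the agent. We give a bound that is never larger and is at most $\alpha(2+\log(1/\alpha))$ for every budget. For an agent that sees everything, we find the worst-case FDR of DISCO to first order. We then replace DISCO's last step by a rule with $\mathrm{FDR}\le\alpha$ that needs no freezing, binning or known null distribution. Its thresholds match a lower bound that holds for every valid rule. In particular, adapting to the number of hypotheses becomes asymptotically free once the number of discoveries is much larger than $\log\log\bar K$, and not before.

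## 1 Introduction

In behavior discovery, an agent proposes hypotheses about a target model, gathers evidence, and reports the hypotheses that the evidence supports. The eBH procedure (Wang and Ramdas, 2022) controls the FDR of the report if the number of hypotheses is fixed in advance. Using an upper bound $\bar K$ instead of the observed number $K$ multiplies every rejection threshold by $\bar K/K$.

DISCO (Madras et al., 2026) runs eBH with $K$ itself. Its guarantee restricts what the agent may see and, for fixed hyperparameters, becomes vacuous as the budget grows. We ask which of these costs are necessary. We make three contributions:

- **Budget-free bounds for DISCO** (Sec. 3). Under the original assumptions we remove the linear dependence on $\bar K$. Without binning or a known null distribution, the worst-case FDR is asymptotic to $\alpha\log\min(\bar K,e_{\max})$.
- **Exact control** (Sec. 4). A new last step, BEAM (BEta-Averaged Merging), has $\mathrm{FDR}\le\alpha$ assuming only that each test is valid given the past.
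- **Optimality** (Sec. 4). We find the asymptotically smallest factor by which any valid rule must raise the eBH threshold for $k$ discoveries, and BEAM attains it. It is $(\log\bar K)^{1/\lceil\alpha k\rceil+o(1)}$ for fixed $k$, and at most $1+o(1)$ for $k\gg\log\log\bar K$. Online eBH and its refinements for arbitrary dependence need a factor of order at least $\log(\bar K/k)$.

Earlier work, and the ideas taken from it, are discussed in App. A.

## 2 Behavior Discovery with an Adaptive Hypothesis Pool

**Notation.** A run has a bounded number of rounds. In round $t$, a selector stops or picks a hypothesis $h_t$, new or old. This choice is measurable with respect to the history $\mathcal F_{t-1}$, which includes the selector's own randomness. A test returns a factor $e_t\ge0$. It multiplies the $e$-process $E^{h_t}$, which starts at 1, and the other $e$-processes do not move.

At the end, $K$ distinct hypotheses have been tested, where $1\le K\le\bar K$ for a deterministic $\bar K$. Their ordered $e$-values are $E^{[1]}\ge\dots\ge E^{[K]}$. If $\mathcal N$ is the set of true nulls and $R$ the rejected set, then
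$$\mathrm{FDP}=\frac{|R\cap\mathcal N|}{\max(|R|,1)},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$
We write $H_n=\sum_{i\le n}1/i$ and $(v)_i=v(v-1)\cdots(v-i+1)$. An upright $\mathrm e$ is Euler's number.

Each of the following assumptions implies the one before it.

**Assumption V (Valid tests).** $\mathbb E[e_t\mid\mathcal F_{t-1}]\le1$ whenever $h_t\in\mathcal N$.

**Assumption F (Freezing).** For a fixed $\kappa\in(0,1)$, $e_t=\kappa p_t^{\kappa-1}$. If $h_t\in\mathcal N$, then $p_t$ is super-uniform given $\mathcal F_{t-1}$. A hypothesis whose $e$-process reaches $e_{\max}>1$ *exits* and is never probed again.

**Assumption B (Binning and known null).** Assumption F holds, and each hypothesis is probed at most $n_{\max}$ times. Outputs depend on the past only through the current queries. Null $p$-values have a known law $P_0$, whatever the queries. Selections and queries depend on past outputs only through the record of exits.

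Assumption B collects Assumptions 1–4 of Madras et al., with the two bins of their main theorem. Under V or F, the selector may inspect every output.

### 2.1 Background: eBH and the DISCO Guarantee

The procedure $\mathrm{eBH}(\alpha,K)$ rejects the $k$ largest $e$-values, for the largest $k$ with $E^{[k]}\ge K/(\alpha k)$. It rejects every set $S$ whose $e$-values are all at least $K/(\alpha|S|)$. Each rejected $h$ has $1/|R|\le\alpha E^h/K$, so
$$\mathrm{FDP}\le\frac\alpha K\sum_{h\in\mathcal N\text{ tested}}E^h.\tag{1}$$

Under B, let $(E_n)$ be a single null $e$-process with exit time $\sigma$, and put
$$P_H=\mathbb P(\sigma\le n_{\max}),\quad E_A=\max_{1\le n\le n_{\max}}\mathbb E[E_n\mid\sigma>n],\quad m_H=\mathbb E[E_\sigma;\ \sigma\le n_{\max}].$$
Theorem 1 of Madras et al. states that, under B, $\mathrm{eBH}(\alpha,K)$ satisfies
$$\mathrm{FDR}\le\alpha E_A+\bar KP_H.\tag{2}$$

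## 3 Using DISCO at Any Budget

The last term of (2) counts every null exit as a complete failure. But an exit late in the run is diluted by the hypotheses opened before it. Accounting for this gives the following bounds.

**Theorem 1 (FDR of DISCO, Budget-Free).** *Let $\alpha\in(0,1)$, and let the last step be $\mathrm{eBH}(\alpha,K)$.*

*(a) Assume B, and let $\delta=\min(1,\bar KP_H)$, or any smaller upper bound on the probability that some null exits. Then*
$$\mathrm{FDR}\le\alpha E_A+\int_0^1\min\Big(\delta,\frac{\alpha m_H}{u}\Big)du\le\min\Big\{\alpha E_A+\bar KP_H,\ \alpha\Big(2+\log\frac1\alpha\Big)\Big\}.$$

*(b) Assume only F. Then*
$$\mathrm{FDR}\le\alpha\min\Big\{H_{\bar K},\ \log\frac{e_{\max}}\kappa+1+\frac1\kappa\Big\}.$$

*(c) Fix $\kappa$ and put $D=\min(\bar K,e_{\max})$. If $D\to\infty$, $\alpha e_{\max}\to\infty$ and $\alpha\log D\to0$, the supremum of the FDR over selectors and models satisfying F is $(1+o(1))\,\alpha\log D$. Under B, suitable hyperparameters, selectors and models give $\mathrm{FDR}\ge(\kappa/8-o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$.*

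The proof is in App. B. By (c), the logarithms cannot be removed without changing the algorithm.

## 4 BEAM: Optimally Adaptive Behavior Discovery

### 4.1 Defining BEAM

Fix $a\in(0,1]$ before the run. Define
$$w_K=\prod_{l=1}^K\frac l{l+a},\qquad W_K(v,x)=w_K\Big[1+a\sum_{i=1}^v\frac{(v)_i}{i}\Big(\frac xK\Big)^i\Big].$$

> **Algorithm 1: BEAM**
> 1. Run any selector until it stops. Let $K$ be the number of hypotheses tested.
> 2. Find the largest $k\le K$ such that $\alpha W_K(v,E^{[k]})\ge v/k$ for all $v=1,\dots,k$. If there is none, set $k=0$.
> 3. Reject the $k$ hypotheses with the largest $e$-values.

We measure power against the thresholds of $\mathrm{eBH}(\alpha,K)$, which would be valid if $K$ had been fixed in advance.

**Definition (Price of adaptivity).** A rule has *price at most $c$ at $k$* if, for every $k\le K\le\bar K$, it makes at least $k$ rejections whenever $E^{[k]}\ge cK/(\alpha k)$. Its *price* is the infimum of such $c$. Let $c^\star(k,\bar K)$ be the infimum of the price over all rules that have $\mathrm{FDR}\le\alpha$ whenever V holds and $K\le\bar K$. These rules may be randomized, use the whole history, and be tailored to $k$ and $\bar K$.

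### 4.2 Proving BEAM Is Valid and Optimal

We outline the argument before stating the results.

**Step 1.** Only one $e$-process moves per round, so $\prod_{h\in\mathcal N}(1-\lambda+\lambda E^h)$ is a supermartingale. Opening a hypothesis contributes a factor of 1, which is why $K$ may depend on the data.

**Step 2.** We average over $\lambda\sim\mathrm{Beta}(a,1)$. If $v$ nulls have $e$-values of at least $x$, the average is at least $W_K(v,x)$. For small $a$, the constant term $w_K\approx1$ covers an FDP of nearly $\alpha$, and the higher terms cover larger FDPs.

**Step 3.** For the converse, a selector can try about $\log\bar K$ scales of $K$ and stop at the first where about $\alpha k$ nulls look significant. The chance of this matches the growth of $W_K$ on the exponential scale.

#### 4.2.1 BEAM Theorem Statements

**Pre-hoc guarantee.** The first result replaces (2) by the nominal level.

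**Theorem 2 (FDR Control with BEAM, Pre-Hoc).** *Under V, BEAM has $\mathrm{FDR}\le\alpha$ for every $a$, every selector and every budget.*

**Optimality.** Let $I(c)=\log c-1+1/c$, an increasing bijection from $[1,\infty)$ to $[0,\infty)$.

**Theorem 3 (The Price of Adaptivity).** *Fix $\alpha\in(0,1)$.*

*(a) Put $w=\mathrm e^{-aH_{\bar K}}$ and $j=\lfloor w\alpha k\rfloor+1$. The price of BEAM at $k$ is at most*
$$\frac{\alpha k}{j}\,I^{-1}\Big(\frac1j\log\frac{j^2}{aw\alpha k}\Big).\tag{3}$$

*Now let $\bar K\to\infty$, $\Lambda=\log\log\bar K$ and $k=k(\bar K)\le\bar K$. Let $c$ be either $c^\star(k,\bar K)$ or the price of BEAM with $a=1/(\Lambda H_{\bar K})$.*

*(b) If $k=O(\Lambda)$, then*
$$c=I^{-1}\Big((1+o(1))\frac{\log\log\bar K}{\lceil\alpha k\rceil}\Big).$$

*(c) If $k/\Lambda\to\infty$, then $c\le1+o(1)$. If also $k=o(\bar K)$, then $c\to1$.*

Thus $c=(\log\bar K)^{1/\lceil\alpha k\rceil+o(1)}$ for fixed $k$, and $c\to I^{-1}(1/\beta)>1$ when $\alpha k/\Lambda\to\beta\in(0,\infty)$. One choice of $a$ serves all $k$. No method designed for arbitrary dependence can do the same.

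**Proposition 4.** *Suppose a rule still has $\mathrm{FDR}\le\alpha$ when one round may update several hypotheses with arbitrarily dependent valid factors. Then its price at $k$ is at least $\frac{1-\alpha}2\lfloor\log_2(\bar K/k)\rfloor$.*

**Post-hoc guarantee.** The same supermartingale certifies ordinary eBH after the run. The post-hoc theorem of Madras et al. excludes an event of probability up to $\bar KP_H$. Here the user chooses that probability, and the bound concerns the realized FDP.

**Theorem 5 (FDP of eBH, Post-Hoc).** *Assume V and fix $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds at all rounds and all levels $\alpha'>0$. If $\mathrm{eBH}(\alpha',K)$, applied to the current pool, makes $k\ge1$ rejections, then*
$$\mathrm{FDP}\le\alpha'+\sqrt{\frac{2\alpha'\ell}k}+\frac{2\ell}k,\qquad\ell=\log\frac{\mathrm e\,kH_{\bar K}}\delta.$$

The proofs are in Apps. C and D.

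## 5 Example Values of the Bounds

**DISCO.** Take $\alpha=0.05$, $\kappa=0.2$, $e_{\max}=50$, $n_{\max}=3$ and uniform null $p$-values. Madras et al. report $P_H\approx0.0026$ and $E_A\approx0.75$. By App. B.4, $m_H=P_He_{\max}/\kappa\approx0.65$.

| $\bar K$ | Bound (2) | Theorem 1(a) |
|---|---|---|
| 30 | 0.12 | 0.10 |
| 300 | 0.82 | 0.17 |
| 3000 or more | above 1 | 0.18 |

**BEAM.** Take $\alpha=0.1$, $\bar K=10^6$ and an observed $K=1000$. The table gives a value of $E^{[200]}$ that guarantees 200 rejections. The last row is checked in App. D.1.

| Rule | Valid under V | Threshold |
|---|---|---|
| $\mathrm{eBH}(\alpha,K)$ | no | 50 |
| $\mathrm{eBH}(\alpha,\bar K)$ | yes | 50,000 |
| Online eBH with weights $1/(iH_{\bar K})$ | yes | 720 |
| BEAM with $a=1/15$ | yes | 100 |

## 6 Conclusion

Freezing alone makes DISCO's FDR bound independent of the budget. With a different last step, valid tests alone give exact FDR control, at an asymptotically optimal price.

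The optimality is a worst-case statement under V. We do not claim that BEAM rejects more than DISCO on every run: with a small budget, a binned selector and a known null law, DISCO may have lower thresholds. We have not run experiments with generative models.

## Appendix A: Related Work

**Growing hypothesis pools.** The closest work is Madras et al. (2026). Their appendices also treat unknown null laws, finer bins and a knapsack refinement, but each variant keeps an exit term that grows linearly with the budget. Bandit eBH (Xu et al., 2021) has a fixed pool.

Online eBH (Fischer et al., 2024) and its closures for arbitrary dependence (Xu et al., 2026; de Heide, 2026) use summable weights, and Proposition 4 applies to them. De Heide shows that coherence across horizons rules out nontrivial symmetric admissible mergers under arbitrary dependence. BEAM can be symmetric because it uses the fact that updates occur one at a time.

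**Merging $e$-processes.** Bounding the FDP by $\alpha$ times an $e$-value for the set of nulls is the $e$-closure principle of Xu et al. (2025). The products we use appear in Vovk and Wang (2020), and Vovk (2024) studies them for martingales that move one at a time. Fischer and Ramdas (2024) and Ramdas (2026) use products in closed testing and $e$-closure. Mixing over a parameter is the method of Robbins (1970).

Theorem 2 is a short consequence of these ideas. What we add is the explicit rule and the matching bounds of Theorem 3. Theorem 5 is in the spirit of Katsevich and Ramdas (2020).

**Maximal inequalities and lower bounds.** The optimal stopping of averages was studied by Chow and Robbins (1965). Lemma 6 below is classical (Blackwell and Dubins, 1963). Tavyrikov et al. (2026, Proposition 2.5) use independent continuations of $e$-processes to handle running maxima in a fixed pool. App. B.3 uses the same device, with a mean-preserving continuation that also handles the overshoot at $e_{\max}$.

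Padding with non-nulls to inflate the FDP follows Su (2018). The function $I$ and the scale $\log\log\bar K$ also govern small order statistics of a growing sample (Kiefer, 1972).

## Appendix B: Proof of Theorem 1

Throughout the appendices, $N\le K$ is the number of nulls tested. For $j\le\bar K$, let $X^j_t$ be the $e$-process of the $j$th null to be opened, set to 1 until it is opened. Let $X^j$ be its final value. In each round at most one of these processes moves, and its index is predictable. Under V each is a nonnegative supermartingale.

### B.1 Maxima of Averages

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_{\bar K}\ge0$ be i.i.d. and integrable, with nonincreasing quantile function $\zeta^*$ on $(0,1)$. Put $Z=\max_n(\zeta_1+\dots+\zeta_n)/n$. Then $\mathbb P(Z\ge z)\le\mathbb E\zeta_1/z$ for $z>0$, and*
$$\mathbb EZ\le\int_0^1\zeta^*(u)\log(1/u)\,du.$$

*Proof.* In reverse order, the averages form a martingale ending at $\zeta_1$. With $q=\mathbb P(Z\ge z)$, Doob's inequality gives
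$$zq\le\mathbb E[\zeta_1;Z\ge z]\le\int_0^q\zeta^*.$$
This proves the first claim. It also shows that the nonincreasing function $u\mapsto u^{-1}\int_0^u\zeta^*$ is at least $z$ on $(0,q)$. Evaluated at a uniform variable, this function therefore stochastically dominates $Z$. Integrating it gives the second claim. ∎

### B.2 Proof of Part (a)

**Step 1: Representation.** Under B, the run can be generated from a table of i.i.d. $P_0$ variables and an independent seed $\omega$. Row $j$ supplies the $p$-values of the $j$th null. The seed drives the selector, the queries and the non-null outputs.

Let $\sigma_j$ be the exit time of row $j$. Let $\zeta_j$ be its value at exit if $\sigma_j\le n_{\max}$, and 0 otherwise. The $\zeta_j$ are i.i.d. with mean $m_H$.

**Step 2: Nulls that do not exit.** This step follows Madras et al. Given $\omega$, each possible history of selections and exits is an intersection of events $\{\sigma_j>n_j\}$ or $\{\sigma_j=n_j\}$, one per row. Here $n_j$ is the number of probes of row $j$. This history determines $K$.

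Given $\omega$ and the history, a tested null that has not exited therefore has mean $\mathbb E[E_{n_j}\mid\sigma>n_j]\le E_A$. As in (1), these nulls contribute at most $\alpha E_A$ to the FDR.

**Step 3: Nulls that exit.** Their contribution to the FDP is at most 1, and at most $(\alpha/K)\sum_{j\le N}\zeta_j\le\alpha Z$. It is nonzero with probability at most $\delta$. By Lemma 6, it exceeds $u$ with probability at most $\min(\delta,\alpha m_H/u)$. Integrating over $u\in(0,1)$ gives the first inequality.

**Step 4: Simplification.** For $n\le n_{\max}$, optional stopping gives
$$\mathbb E[E_\sigma;\sigma\le n]+\mathbb E[E_n;\sigma>n]\le1.$$
Hence $m_H\le1$. Since $E_\sigma>1$, it also gives $\mathbb E[E_n;\sigma>n]\le\mathbb P(\sigma>n)$, so $E_A\le1$. The integral in (a) is thus at most $\delta$, and at most $\int_0^1\min(1,\alpha/u)\,du=\alpha(1+\log(1/\alpha))$. ∎

### B.3 Proof of Part (b)

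By (1), $\mathrm{FDP}\le\alpha\sum_{j\le\bar K}X^j/j$, which gives the bound $\alpha H_{\bar K}$.

For the other bound, put $\theta=\kappa/(1-\kappa)$ and $Y=U^{\kappa-1}$ with $U$ uniform. Then $\mathbb EY=1/\kappa$, and for $y\ge1$,
$$\mathbb P(Y>y)=y^{-1-\theta},\qquad\mathbb E(Y-y)_+=y^{-\theta}/\theta.\tag{4}$$

We measure $e$-values in units of $e_{\max}$. For $x<1$, let $Q_x$ be the law that draws $\mathrm eY$ with probability $\kappa x/\mathrm e$ and is 0 otherwise. For $x\ge1$, let $Q_x$ be the point mass at $x$. In both cases $Q_x$ has mean $x$. Write $Q_xg=\int g\,dQ_x$.

**Lemma 7.** *Let $g$ be nondecreasing, convex and Lipschitz on $[0,\infty)$. Let $0\le x<1$, let $p$ be super-uniform, and put $x'=\kappa xp^{\kappa-1}$. Then $\mathbb E[Q_{x'}g]\le Q_xg$.*

*Proof.* Such a $g$ is a constant plus a nonnegative mixture of the functions $(z-y)_+$ with $y\ge0$. So we may take $g(z)=(z-y)_+$. Then $Q_zg=bz$ for $z<1$, where $b=(\kappa/\mathrm e)\,\mathbb E(\mathrm eY-y)_+$. We claim that
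$$y+b\ge1\qquad\text{and}\qquad b(y+b)^\theta\ge1.\tag{5}$$

If $y\ge\mathrm e$, then (4) gives $b=\mathrm e^\theta y^{-\theta}/(1+\theta)\ge y^{-\theta}$, and (5) follows. If $y\le\mathrm e$, then $b=1-\kappa y/\mathrm e$, so $y+b\ge1$. On $[0,\mathrm e]$ the function $\log b+\theta\log(y+b)$ is concave in $y$. It is zero at $0$ and nonnegative at $\mathrm e$, which proves (5).

Let $G(z)=b\min(z,1)+(z-y-b)_+$. This function is nondecreasing. It equals $bz$ for $z<1$ and $\max(b,z-y)$ for $z\ge1$, so $G(z)\ge Q_zg$ everywhere. Put $s=(\kappa x)^{1+\theta}$. By super-uniformity, (4) and (5),
$$\mathbb E[Q_{x'}g]\le\mathbb E\,G(\kappa xY)=b\Big(x-\frac s\theta\Big)+\frac s\theta(y+b)^{-\theta}\le bx.\qquad∎$$

Now define
$$\Phi(x_1,\dots,x_{\bar K})=\mathbb E\max_{n\le\bar K}\frac{\zeta_1+\dots+\zeta_n}n,\qquad\zeta_j\sim Q_{x_j}\text{ independent}.$$
With the other coordinates fixed, $\Phi=Q_{x_j}g$ for a function $g$ as in Lemma 7. Under F, only coordinates below 1 are updated. So $\Phi(X_t/e_{\max})$ is a supermartingale.

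Since $Q_x$ has mean $x$, we have $\Phi(x)\ge(x_1+\dots+x_n)/n$ for every $n$. With (1) and $N\le K$, this gives
$$\mathrm{FDR}\le\alpha e_{\max}\,\Phi(1/e_{\max},\dots,1/e_{\max}).$$

At this starting point the $\zeta_j$ are i.i.d. With $q=\kappa/(\mathrm e\,e_{\max})$, their quantile function is $\mathrm e(u/q)^{\kappa-1}$ for $u<q$ and 0 afterwards. Lemma 6 gives
$$\mathrm{FDR}\le\alpha\kappa\int_0^1v^{\kappa-1}\log\frac1{qv}\,dv=\alpha\Big(\log\frac1q+\frac1\kappa\Big).\qquad∎$$

### B.4 Proof of Part (c)

We use uniform null $p$-values, and non-null $p$-values small enough to give any required $e$-value in one probe. A guarantee must cover every pair of selector and model, so we may choose which hypotheses are null.

**Step 1: Hitting a level.** Probe a null until it reaches $x>1$, for at most $n_{\max}$ probes. By the Pareto tail (4), its value given success has the law of $xY$, with mean $x/\kappa$.

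The unstopped process tends to 0 almost surely, because $\mathbb E\log(\kappa Y)=\log\kappa+1-\kappa<0$. By optional stopping and bounded convergence, the success probability increases to $\kappa/x$ as $n_{\max}\to\infty$.

**Step 2: The selector.** Fix $C\ge2$. Put $n^*=\lfloor D/C\rfloor$ and
$$x_n=\min\{e_{\max},\ \max(C,n/C)/\alpha\}.$$
Eventually $\alpha x_n\ge C$ for all $n$. For $n=1,\dots,n^*$, open a null and probe it as in Step 1 with level $x_n$. Choose $n_{\max}$ so that each success probability is at least $(1-1/C)\kappa/x_n$.

Suppose the first success is at $n$, with $e$-value $z/\alpha$. Open $s=\lfloor n/(z-1)\rfloor\le n$ non-nulls with $e$-values at least $\bar K/\alpha$, and stop. Then $K=n+s\le\bar K$ and $z(s+1)\ge K$. So eBH rejects this null and all $s$ non-nulls, and
$$\mathrm{FDP}\ge\frac1{s+1}\ge\Big(1-\frac1C\Big)\frac z{n+z}.$$

**Step 3: Summation.** The probability of any success is at most
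$$\sum_{n\le n^*}\frac1{x_n}\le\frac{n^*}{e_{\max}}+C\alpha H_{n^*}\le\frac1C+o(1).$$
For $n\ge C^2$ we have $\alpha x_n\le n/C$. Writing $z=\alpha x_nY$, we get $z/(n+z)\ge(\alpha x_n/n)\,Y/(1+Y/C)$. Hence
$$\mathrm{FDR}\ge\Big(1-\frac1C-o(1)\Big)^3\,\kappa\,\mathbb E\Big[\frac Y{1+Y/C}\Big]\;\alpha\sum_{C^2\le n\le n^*}\frac1n.$$
The sum is $(1+o(1))\log D$. As $C\to\infty$, $\kappa\,\mathbb E[Y/(1+Y/C)]\to1$. Part (b) gives the matching upper bound.

**Step 4: The binned case.** Take $e_{\max}=2/\alpha$ and $\bar K\ge2/\alpha$. By Step 1 we can choose $n_{\max}$ so that $\kappa\alpha/4\le P_H\le\alpha/2$. Probe up to $\lfloor1/\alpha\rfloor$ nulls in turn, each until it exits or has had $n_{\max}$ probes.

If the first exit is at $n$, open $n$ non-nulls that exit at once, and stop. Then $K=2n$, all $n+1$ exited hypotheses are rejected, and $\mathrm{FDP}\ge1/(n+1)$. Each $n$ is reached with probability at least $1/2$. So
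$$\mathrm{FDR}\ge\frac{\kappa\alpha}8\sum_{n\le1/\alpha}\frac1{n+1}.\qquad∎$$

## Appendix C: False Discovery Control for BEAM

### C.1 The Mixture Supermartingale

Define
$$\mathcal M_t=\int_0^1\prod_{j=1}^{\bar K}(1-\lambda+\lambda X^j_t)\;a\lambda^{a-1}\,d\lambda.$$
Each round changes at most one factor, with a predictable index. Under V, $\mathcal M$ is therefore a nonnegative supermartingale with $\mathcal M_0=1$.

**Lemma 8.** *Suppose $K$ hypotheses have been opened by round $t$, and $v$ of them are nulls with $e$-values at least $x$. Then $\mathcal M_t\ge W_K(v,x)$.*

*Proof.* Unopened nulls contribute factors of 1, so the product is at least
$$(1-\lambda)^{K-v}(1-\lambda+\lambda x)^v=\sum_{i=0}^v\binom vi x^i\lambda^i(1-\lambda)^{K-i}.$$
Let $b_i=\int_0^1\lambda^i(1-\lambda)^{K-i}a\lambda^{a-1}d\lambda$. The Beta integral gives $b_0=w_K$ and $b_{i+1}/b_i=(i+a)/(K-i)$. Thus $b_i\ge w_K\,a\,(i-1)!/K^i$ for $i\ge1$. Finally, $\binom vi(i-1)!=(v)_i/i$. ∎

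Write $F(v,\mu)=\sum_{i=1}^v(v)_i/(i\mu^i)$, so that $W_K(v,K/\mu)=w_K[1+aF(v,\mu)]$. Note also that $w_K\ge\mathrm e^{-aH_K}$.

**Lemma 9.** *The ratio $F(v,\mu)/v$ is nondecreasing in $v$. If $0<\mu<v$, then $F(v,\mu)\ge v^{-1}\exp(vI(v/\mu))$.*

*Proof.* The first claim follows from $(v)_i/v=(v-1)_{i-1}$. For the second, keep only the term $i=v-\lfloor\mu\rfloor\in\{1,\dots,v\}$. Then
$$\log\frac{(v)_i}{\mu^i}=\sum_{s=\lfloor\mu\rfloor+1}^v\log\frac s\mu\ge\int_\mu^v\log\frac s\mu\,ds=vI(v/\mu).\qquad∎$$

### C.2 Proof of Pre-Hoc Control (Theorem 2)

Let $\tau$ be the last round. Suppose BEAM rejects $k$ hypotheses, of which $v\ge1$ are null. By Algorithm 1 and Lemma 8,
$$\mathrm{FDP}=v/k\le\alpha W_K(v,E^{[k]})\le\alpha\mathcal M_\tau.$$
The inequality $\mathrm{FDP}\le\alpha\mathcal M_\tau$ is trivial if no null is rejected. Optional stopping gives $\mathrm{FDR}\le\alpha$. ∎

### C.3 Proof of the Post-Hoc Certificate (Theorem 5)

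Take $a=1/H_{\bar K}$, so that $w_K\ge1/\mathrm e$. By Ville's inequality, $\sup_t\mathcal M_t<1/\delta$ with probability at least $1-\delta$. Work on this event.

Put $\mu=\alpha'k$, and let $v$ be the number of rejected nulls. Their $e$-values are at least $K/\mu$. If $v\le\mu$ there is nothing to prove. Otherwise, Lemmas 8 and 9 and $v\le k$ give $vI(v/\mu)\le\ell$.

On $[\mu,v]$ we have $\log(s/\mu)\ge(s-\mu)/v$, so $(v-\mu)^2/(2v)\le\ell$. Solving gives $v\le\mu+\sqrt{2\mu\ell}+2\ell$. Divide by $k$. ∎

## Appendix D: The Price of Adaptivity

### D.1 Upper Bounds in Theorem 3

**Step 1: Finite samples.** Let $c$ be the quantity (3), and put $\mu=\alpha k/c$. The logarithm in (3) is positive, because $j>w\alpha k$ and $j\ge1\ge a$. Hence
$$\mu<j\qquad\text{and}\qquad\exp(jI(j/\mu))=\frac{j^2}{aw\alpha k}.$$

Suppose $E^{[k]}\ge K/\mu$. Then $W_K(v,E^{[k]})\ge w[1+aF(v,\mu)]$. For $v<j$, we have $w\ge v/(\alpha k)$. For $v\ge j$, Lemma 9 gives
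$$waF(v,\mu)\ge\frac{vwa}{j^2}\exp(jI(j/\mu))=\frac v{\alpha k}.$$
So $k$ passes the test in Algorithm 1. This proves (a).

**Step 2: Asymptotics.** For $a=1/(\Lambda H_{\bar K})$, we have $w=\mathrm e^{-1/\Lambda}\uparrow1$. The logarithm in (3) is $(1+o(1))\Lambda+O(\log 2j)$. Passing to subsequences, we may assume that $k$ is constant or tends to infinity.

- If $k$ is constant, then eventually $j=\lceil\alpha k\rceil$. The prefactor $\alpha k/j$ is constant, and $\Lambda/j\to\infty$.
- If $k\to\infty$, then $j\sim\lceil\alpha k\rceil$ and the prefactor tends to 1.

When $k=O(\Lambda)$, the ratio $\Lambda/j$ is bounded away from zero. Since $dI/d\log c\in[0,1]$ for $c\ge1$, the prefactor changes $I(c)$ by $o(\Lambda/j)$ in both cases. This gives the upper bound in (b).

When $k/\Lambda\to\infty$, the argument of $I^{-1}$ tends to 0, which gives the upper bound in (c). By Theorem 2, both bounds also hold for $c^\star$. ∎

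**The example of Sec. 5.** There $\alpha k=20$, $\mu=10$ and $w_K>0.6$, so it suffices that $12+0.8F(v,10)\ge v$ for all $v$. This is clear for $v\le12$. Direct summation gives $F(13,10)>3.8$, $F(16,10)>9$ and $F(20,10)>25$. By Lemma 9, these cover $13\le v\le15$, $16\le v\le19$ and $v\ge20$.

### D.2 Lower Bounds in Theorem 3

For $x\ge1$, an *$x$-null* is a null that is probed once. Its factor is $x$ with probability $1/x$, called a *hit*, and 0 otherwise, independently of the past. Such nulls satisfy V.

We will use one observation repeatedly. If a run has only $k-j$ non-nulls and at least $k$ rejections, then $\mathrm{FDP}\ge j/k$.

**Step 1: Setup for (b).** Fix $\varepsilon\in(0,1)$ and put $j=\lceil\alpha k\rceil\le k$. Define $\mu\in(0,j)$ by $jI(j/\mu)=(1-\varepsilon)\Lambda$. Suppose a rule has price at most
$$\frac{\alpha k}\mu=\frac{\alpha k}j\,I^{-1}\Big(\frac{(1-\varepsilon)\Lambda}j\Big).\tag{6}$$
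It then makes at least $k$ rejections whenever $E^{[k]}\ge K/\mu$. We show that its FDR can exceed $\alpha$ for large $\bar K$.

**Step 2: A preliminary stage.** Open $k$ of the $(k/\mu)$-nulls, and stop if all of them hit. In that case $\mathrm{FDP}=1$. This has probability $\pi_0=(\mu/k)^k$. Since $\log(j/\mu)\le1+\Lambda/j$ and $k/j\le1/\alpha$,
$$\log(1/\pi_0)\le k\big(1+\log(1/\alpha)\big)+\Lambda/\alpha=O(\Lambda).$$

**Step 3: Searching over scales.** If the run has not stopped, put
$$\rho=\lceil\log\bar K\rceil,\qquad S=\lfloor\log_\rho\bar K\rfloor-1,\qquad K_s=2k+\rho+\dots+\rho^s.$$
For large $\bar K$ we have $K_S\le\bar K$, and $\log S=(1+o(1))\Lambda$.

In stage $s=1,\dots,S$, open $\rho^s$ of the $(K_s/\mu)$-nulls. If at least $j$ of them hit, open $k-j$ non-nulls with $e$-value $K_s/\mu$, and stop. Then $K\le K_s$, so the rule makes at least $k$ rejections and $\mathrm{FDP}\ge j/k\ge\alpha$.

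**Step 4: The search rarely fails.** Since $K_s-\mu\ge\rho^s$, we have $(1-\mu/K_s)^{\rho^s}\ge\mathrm e^{-\mu}$. Stage $s$ therefore has exactly $j$ hits with probability at least
$$\Big(\frac{\rho^s-j}{K_s}\Big)^j\,\frac{\mu^j\mathrm e^{-\mu}}{j!}.$$
The first factor is $(1-O(k/\rho))^j$. It tends to 1 uniformly in $s$, because $k^2/\rho\to0$. By $j!\le\mathrm e\sqrt j\,(j/\mathrm e)^j$, the second factor is at least $\exp(-jI(j/\mu))/(\mathrm e\sqrt j)$.

For large $\bar K$, the probability that all $S$ stages fail is thus
$$\eta\le\exp\Big(-\frac{S\,\mathrm e^{-(1-\varepsilon)\Lambda}}{3\sqrt j}\Big)\le\exp\big(-\mathrm e^{\varepsilon\Lambda/2}\big)=o(\pi_0).$$

**Step 5: Combination.** For large $\bar K$,
$$\mathrm{FDR}\ge\pi_0+(1-\pi_0)(1-\eta)\alpha\ge\alpha+(1-\alpha)\pi_0-\eta>\alpha.$$
Hence $c^\star$ is at least (6). Absorb the prefactor as in App. D.1, and let $\varepsilon\downarrow0$. Since BEAM's price is at least $c^\star$, this completes (b).

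**Step 6: Part (c).** Here $k\to\infty$ and $k=o(\bar K)$. Fix $c\in(\alpha,1)$ and $\beta\in(\alpha,\alpha/c)$. Put $x=c\bar K/(\alpha k)$ and $j=\lceil\beta k\rceil\le k$. Open $\bar K-k$ of the $x$-nulls, and $k-j$ non-nulls with $e$-value $x$.

The number of hits has mean $(1+o(1))\alpha k/c$ and variance at most its mean. By Chebyshev's inequality, it is at least $j$ with probability tending to 1. A rule with price at most $c$ then has $\mathrm{FDR}\ge\beta-o(1)>\alpha$. So $\liminf c^\star\ge1$. ∎

### D.3 Proof of Proposition 4

Suppose the price is at most $c>0$. Put $S=\lfloor\log_2(\bar K/k)\rfloor$, which we may assume is positive, and $\pi=\min(1,\alpha/(2c))$. All hypotheses are null.

Round $s\le S$ opens a block that brings the pool size to $n_s=2^sk$. The block has at least $n_s/2$ members. With probability $\pi$, independently of the past, a uniformly random $k$-subset of the block receives the factor $cn_s/(\alpha k)$. All other factors in the block are 0. Each factor has mean at most $2\pi c/\alpha\le1$.

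Stop at the first block with a nonzero factor. The rule must then reject, so $\alpha\ge1-(1-\pi)^S$. This forces $\pi<1$ and
$$\frac{S\alpha}{2c}\le-\log(1-\alpha)\le\frac\alpha{1-\alpha}.$$
Hence $c\ge(1-\alpha)S/2$. ∎
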